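\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TIN}{\mathsf{TIN}}
\newcommand{\SINR}{\mathsf{SINR}}
\newcommand{\Gc}{G_{\mathsf{comm}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Square-Root Law for the Aggregation Latency of Wireless Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ wireless learning nodes placed at random in a disc of radius $R$. Each node needs an aggregate of the gradients held within distance $Rn^{-\beta}$, and so has about $\Delta=n^{1-2\beta}$ neighbors. Known schedules spend $\Omega(\Delta)$ slots on one such round. We show that with relaying, and with interference treated as noise, the optimal latency per bit is $\Theta(\sqrt\Delta)$ for every choice of nonzero weights and every path-loss exponent above two. We also characterize the latency of computing neighborhood sums of Gaussian data with relative mean-squared error $\varepsilon$. It is polylogarithmic down to $\varepsilon=\Delta^{-1/4}$, grows as $\varepsilon^{-2}\Delta^{-1/2}$ until $\varepsilon=\Delta^{-1/2}$, and grows logarithmically thereafter. On the line-of-sight channel, no scheme of any kind beats our lower bounds by more than a factor $O(\log^2 n)$. Finally, deleting a vanishing fraction of the links reduces the latency of exact summation to $O(\log^2 n)$.
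\end{abstract}

\section{Introduction}
Much of the data used in machine learning is generated on devices whose owners prefer not to share it. Decentralized learning lets such devices train a common model without a server. In each iteration, a node performs a local computation and then combines its result with those of its neighbors~\cite{lian}. When the nodes share a wireless medium, the combining step can dominate the running time; see~\cite{survey} for a recent overview.

Several works have studied how to schedule this step. In~\cite{matcha}, the links are decomposed into matchings. In~\cite{source}, which is our starting point, $n$ nodes are placed at random in a disc of radius $R$, and nodes within distance $Rn^{-\beta}$ are neighbors, so the typical degree is $\Delta=n^{1-2\beta}$. Coloring a conflict graph and treating interference as noise (TIN) is shown there to give a latency of $O(n^{2-3\beta}/(\beta\log n))$ per bit. In~\cite{ozfatura,xing,shi}, broadcasting and over-the-air computation serve a whole neighborhood at once. Such schedules still give adjacent nodes separate turns, so they take $\Omega(\Delta)$ slots on this graph. In~\cite{ncota}, scheduling is avoided altogether, at the price of letting the channel gains dictate the weights.

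Computing functions inside a network also has a long history. In~\cite{giridhar,balister}, a single collector in a random network wants one function of the data. In~\cite{raviv}, every processor wants its own linear combination of single symbols, but the network is fully connected and free of interference. A square root arises there too, for a different reason, namely a count of the possible coefficient matrices. The model of~\cite{source} has $n$ different functions, one for each of $n$ heavily overlapping discs. To our knowledge, their joint cost has not been determined.

In this paper, we ask how long a round must take in that model if a node needs only the \emph{aggregate} of its neighbors' gradients, and how the answer depends on the required accuracy. We show that the optimal TIN latency of exact aggregation is $\Theta(n^{1/2-\beta})$, whatever nonzero weights are used. For neighborhood sums, we determine the tradeoff between latency and mean-squared error up to a constant factor and an additive polylogarithmic term. Our lower bounds extend, with a loss of $\log^2n$, to arbitrary schemes, including over-the-air computation and cooperative beamforming.

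The proofs build on several known ideas. The schemes assign different coordinates to different nodes, as in all-reduce algorithms~\cite{allreduce}, sum over geographic clusters~\cite{lidai}, and route along percolation highways~\cite{highways}. Our bounds on the capacity of a cut are versions of those in~\cite{gupta,fmm}, and one of them uses a multipole-type expansion~\cite{greengard}. The main new ingredients are two lower bounds on the information that must cross a cut of a random geometric graph, and a multiscale quantizer that matches the second of them. That bound is closest in spirit to the eigenvalue bound for halfplane range searching in~\cite{chazelle}. It borrows finite differencing from~\cite{cms} and the comparison of two traces from~\cite{lvov}.

\section{System Model}
As in~\cite{source}, the positions $z_1,\dots,z_n$ are independent and uniform in a disc of radius $R$, and $\beta\in(0,\frac12)$ is fixed. We rescale lengths so that the disc $\cA$ is centered at the origin and has area $n$. Its radius, the threshold distance and the typical degree become
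\[
\rho=\sqrt{n/\pi},\qquad r=\rho n^{-\beta},\qquad \Delta=\pi r^2=n^{1-2\beta}.
\]
Let $D_{ij}=|z_i-z_j|$, and let $B(z)$ be the closed disc of radius $r$ around $z$. The \emph{communication graph} $\Gc$ joins distinct nodes with $D_{ij}\le r$, and $\cN_j=\{i:z_i\in B(z_j)\}$. Node $i$ holds a vector $x_i$ with $d$ coordinates, such as its gradient. We consider two tasks.

\emph{Exact aggregation.} All coordinates are independent and uniform on an alphabet of $2^b$ symbols, where $b\ge1$ may depend on $n$. A \emph{rule} $\phi$ assigns to each node $j$ a function $\phi_j$ of the symbols held in $\cN_j$, with at most $2^{2b}$ values. Node $j$ must learn the value of $\phi_j$ on every coordinate, with overall error probability tending to zero as $d\to\infty$. The rule may depend on the positions. It \emph{uses every link} if, for all $j$ and all $i\in\cN_j\setminus\{j\}$, the function $\phi_j$ is injective in the symbol of $i$ whenever the other symbols are fixed.

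The main example is the integer sum $\sum_{i\in\cN_j}w_{ji}x_i$, with symbols in $\{0,\dots,2^b-1\}$ and positive integer weights whose total is at most $2^b$. This is a consensus step in fixed-point arithmetic. Sums with nonzero weights over $\mathbb F_{2^b}$ are another example. If a scheme takes $T$ slots, its latency per bit is $\limsup_{d\to\infty}T/(bd)$.

\emph{Approximate aggregation.} All coordinates are independent standard Gaussians. Node $j$ wants $y_j=\sum_{i\in\cN_j}x_i$, which is what a consensus step with constant link weights requires. Its estimate $\hat y_j$ must satisfy
\begin{equation}\label{eq:mse}
\limsup_{d\to\infty}\ \max_j\ \tfrac1d\,\E\|\hat y_j-y_j\|^2\le\varepsilon\Delta .
\end{equation}
Here the latency is measured per coordinate, as $\limsup_{d\to\infty}T/d$.

\subsection{Wireless Communication Model}
Each node has one antenna, and in slot $t$ node $j$ receives
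\begin{equation}\label{eq:channel}
Y_j(t)=\sum_{i\ne j}\sqrt\Gamma\,D_{ij}^{-\alpha/2}e^{\mathrm i\kappa D_{ij}/\rho}X_i(t)+Z_j(t).
\end{equation}
The inputs have average power at most one, and the noise samples are independent $\mathcal{CN}(0,1)$. We set $\Gamma=\gamma(\rho/R)^\alpha$, where $\gamma$ is the SNR at unit distance before rescaling. The power gains are thus those of~\cite{source}. We have added line-of-sight phases, in which the constant $\kappa\ge0$ is $2\pi R$ divided by the wavelength. We assume $\alpha>2$ and discuss $\alpha=2$ in Remark~\ref{rem:scope}. The positions are known to all nodes.

A \emph{TIN scheme} consists of a number of phases that does not grow with $d$. In each phase, a set $\mathcal S$ of nodes transmits at full power. Each $i\in\mathcal S$ sends one message to one or more nodes $j\notin\mathcal S$, at a rate of at most $\log_2(1+\SINR_{ij})$ for each of them, where
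\[
\SINR_{ij}=\frac{\Gamma D_{ij}^{-\alpha}}{1+\sum_{k\in\mathcal S\setminus\{i\}}\Gamma D_{kj}^{-\alpha}} .
\]
The schedule does not depend on the data, and the links are regarded as error-free. Unlike in~\cite{source}, a message may be any function of what its sender knows.

An \emph{unrestricted scheme} lets $X_i(t)$ be any function of $x_i$ and of the past observations of node $i$, with full-duplex operation. Both classes may use shared randomness. We write $\delta_\TIN(\phi)$ and $\delta^*(\phi)$ for the infimum latencies of exact aggregation in the two classes, and $\tau_\TIN(\varepsilon)$ and $\tau^*(\varepsilon)$ for those of approximate aggregation. Gaussian codebooks realize TIN links with vanishing error probability, so $\delta^*\le\delta_\TIN$ and $\tau^*\le\tau_\TIN$.\footnote{Failures of vanishing probability do not affect~\eqref{eq:mse}. Indeed, we may project $\hat y_j$ onto the ball of radius $\sqrt{2nd}$, from which $y_j$ has expected squared distance $o(d)$.}

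The positive constants $c,C$ may change from line to line. They, and all implied constants, depend only on $\alpha,\beta,\gamma,\kappa,R$. We write $\log$ for the natural logarithm. ``W.h.p.'' means with probability tending to one over the positions as $n\to\infty$.

\section{Forming the Highways and the Cells}
Let $m=\lceil\log n\rceil$ and $\ell=4m$. We divide the plane into square \emph{tiles} of side $\ell$, and each tile into $m^2$ \emph{pixels} of side $4$. Let $\xi_i$ be the distance from $z_i$ to the vertical axis.

\begin{lem}\label{lem:regular}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] Every tile contains at most $2\ell^2$ nodes.
\item[(b)] Every disc with center in $\cA$ and radius $w\in[\ell,\rho]$ contains at least $cw^2$ nodes.
\item[(c)] For all $z$ and all $w\in[1,4r]$, at most $Crw$ nodes are within distance $w$ of the circle $\partial B(z)$.
\item[(d)] $D_{ij}\ge1/n$ for all $i\ne j$.
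\item[(e)] $\sum_{i:\xi_i<1}(1+\log(1/\xi_i))\le C\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
In (b) and (c), rounding centers and $w$ to integers changes only the constants. Then (a)--(c) concern polynomially many binomial counts, each of which violates its bound with probability at most $e^{-c\log^2n}$ by Chernoff's inequality. A union bound shows that (d) fails with probability at most $\pi/n$. The sum in (e) has mean and variance $O(\rho)$, so Chebyshev's inequality applies.
\end{proof}

Call a tile \emph{inner} if its center is within $\rho-\ell$ of the origin. The inner tiles of any row or column form a rectangle contained in $\cA$. A \emph{highway} is a path of nonempty, side-adjacent pixels that crosses a row rectangle from left to right, or a column rectangle from bottom to top. The next two lemmas adapt~\cite{highways} to local traffic.

\begin{lem}\label{lem:highways}
W.h.p., every row and every column of inner tiles contains at least $m/2$ disjoint highways.
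\end{lem}
\begin{proof}
Suppose a row has fewer. By Menger's theorem, deleting fewer than $m/2$ nonempty pixels destroys all its highways. By planar duality, there is then a self-avoiding top-to-bottom path of empty or deleted pixels, with diagonal steps allowed. At least half of its first $m$ pixels are empty. Any $k$ given pixels of the rectangle are all empty with probability $(1-16k/n)^n\le e^{-16k}$. Such a path therefore exists with probability at most $n8^m2^me^{-8m}\le n^{-4}$. We conclude by a union bound over rows and columns.
\end{proof}

From now on, we assume that the events in Lemmas~\ref{lem:regular} and~\ref{lem:highways} hold. In the rest of this section and in Section~\ref{sec:ach}, bits and slots are counted per coordinate.

\begin{lem}\label{lem:routing}
Consider unicast messages that each travel a distance of at most $L$. If the nodes of each tile send and receive at most $\lambda$ bits in total, a TIN scheme delivers all the messages in $O(\lambda(1+L/\ell^2))$ slots.
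\end{lem}
\begin{proof}
Attach each tile that meets $\cA$ to a nearest inner tile. That tile is at distance $O(\ell)$, so each inner tile has $O(1)$ tiles attached to it. If $(u,v)$ and $(u',v')$ are centers of inner tiles, then so is one of $(u,v')$ and $(u',v)$, because the two pairs have the same sum of squared norms. Each message thus has an L-shaped route through inner tiles. Each leg of the route has one end in the inner tile of the source or of the destination. Hence $O(\lambda(1+L/\ell))$ bits are routed through any tile.

Choose one relay node in each nonempty pixel. Cut each highway into \emph{sections}, starting a new section whenever it enters a tile for the first time. The section belonging to a tile contains a crossing of that tile. Therefore, any horizontal and any vertical section belonging to the same tile share a pixel.

Split each message into $\lceil m/2\rceil$ equal parts. The $a$th part enters the $a$th highway of its first leg by an access hop of length $O(\ell)$. It turns onto the $a$th highway of its second leg at a shared pixel, and leaves by another access hop. It uses only sections belonging to tiles on its route. Consequently, each pixel forwards $O(\lambda(1+L/\ell)/\ell)$ bits, and each tile originates $O(\lambda)$ bits of access hops.

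We schedule highway hops on the grid of side $s=4$, and access hops on the grid of side $s=\ell$. In both cases the hops have length at most $C_0s$ for a constant $C_0$. Color the grid periodically with $k^2$ colors, for a large constant $k$, and activate one node in each square of the current color. The received power is at least $\Gamma(C_0s)^{-\alpha}\ge1$, while the interference is at most
\begin{equation}\label{eq:interference}
C\Gamma(ks)^{-\alpha}\sum_{a=1}^{n}a^{1-\alpha}=O(\Gamma s^{-\alpha}).
\end{equation}
Every square thus obtains a constant rate, and the claim follows from the two load bounds. Pipelining the data in sufficiently many batches makes the start-up time negligible.
\end{proof}

We next define the units that will perform the computation. Let $h_{\max}$ be the power of two in $[r,2r)$. A \emph{cell} is a dyadic square of side $h\in\{1,2,4,\dots,h_{\max}\}$ that meets $\cA$, and a \emph{top cell} is one of side $h_{\max}$. The cells form a forest under inclusion, and we regard each node as a child of its unit cell. We write $|Q|$ for the number of nodes in a cell $Q$.

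The \emph{hosts} of a cell of side $h$ are the nodes within distance $2\bar h$ of its center, where $\bar h=\max(h,\ell)$. By Lemma~\ref{lem:regular}(b), there are at least $c\bar h^2$ of them. We divide the $d$ coordinates evenly among the hosts, and each host acts for the cell on its own coordinates. A cell can then run any coordinatewise computation, while its traffic is spread over many nodes.

\begin{lem}\label{lem:cells}
Suppose that nodes and cells of side $O(L)$ exchange messages over distances $O(L)$. Let each node send and receive at most $\lambda_0$ bits, and each cell $Q$ of side $h$ at most $\lambda_h(1+|Q|/h^2)$ bits. Then the exchange takes
\[
O\Big((\ell^2+L)\Big(\lambda_0+\sum_h\lambda_h/h^2\Big)\Big)\text{ slots}.
\]
\end{lem}
\begin{proof}
Fix a tile. There are $O(\bar h^2/h^2)$ cells of side $h$ with a host in it, and by Lemma~\ref{lem:regular}(a) they contain $O(\bar h^2)$ nodes in total. Each of these cells places a fraction $O(\ell^2/\bar h^2)$ of its traffic on the tile. Together they contribute $O(\ell^2\lambda_h/h^2)$ bits, and the nodes themselves contribute $O(\ell^2\lambda_0)$. Now apply Lemma~\ref{lem:routing} with distance $O(L+\ell)$.
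\end{proof}

In a \emph{sweep}, every child exchanges $p$ bits with its parent, one level after another. Applying Lemma~\ref{lem:cells} to each level shows that a sweep takes
\begin{equation}\label{eq:sweep}
O\Big(p\sum_h\frac{\ell^2+h}{h^2}\Big)=O(p\ell^2)\text{ slots}.
\end{equation}

\section{Main Results}
Our first result determines the latency of exact aggregation.

\begin{theo}\label{thm:exact}
W.h.p., every rule $\phi$ satisfies $\delta_\TIN(\phi)\le C\sqrt\Delta$, and every rule that uses every link satisfies
\[
\delta_\TIN(\phi)\ge c\sqrt\Delta,\qquad \delta^*(\phi)\ge \frac{c\sqrt\Delta}{\log^2n}.
\]
\end{theo}

\begin{remk}
The optimal TIN latency is thus $\Theta(n^{1/2-\beta})$, and no choice of nonzero weights changes its order. For $\beta=\frac14$, the bound in~\cite{source} has order $n^{5/4}/\log n$, neighborhood-by-neighborhood schedules take $\Omega(n^{1/2})$ slots, and the optimum has order $n^{1/4}$. The upper bound also covers nonlinear rules, such as coordinatewise medians.
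\end{remk}

To state the tradeoff between latency and accuracy, define
\[
\Psi(\varepsilon)=
\begin{cases}
\dfrac{1}{\varepsilon^2\sqrt\Delta}, & \varepsilon\ge\Delta^{-1/2},\\[2ex]
\sqrt\Delta\,\log\dfrac{e}{\varepsilon\sqrt\Delta}, & \varepsilon<\Delta^{-1/2}.
\end{cases}
\]

\begin{theo}\label{thm:approx}
There is a constant $\varepsilon_0>0$ such that, for every sequence $\varepsilon=\varepsilon(n)\in(0,\varepsilon_0]$, w.h.p.
\begin{gather*}
c\,\Psi(\varepsilon)\le\tau_\TIN(\varepsilon)\le C\big(\Psi(\varepsilon)+\log^3n\big),\\
\tau^*(\varepsilon)\ge c\,\Psi(\varepsilon)/\log^2n .
\end{gather*}
\end{theo}

Theorem~\ref{thm:approx} exhibits three regimes. Any relative error $\varepsilon\ge\Delta^{-1/4}$ is attainable in polylogarithmic time. Between $\Delta^{-1/4}$ and $\Delta^{-1/2}$, the latency grows as $\varepsilon^{-2}$, because the rim of each neighborhood must be resolved more and more finely. At $\varepsilon=\Delta^{-1/2}$ this resolution reaches the spacing of the nodes. Only then does the familiar logarithmic dependence on the distortion set in.

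This suggests that the cost comes from the exact circular shape of the neighborhoods. Our last result confirms it.

\begin{theo}\label{thm:pruned}
Let $b\ge\log_2n$. W.h.p., $\Gc$ has an undirected subgraph $G'$ that contains every link of length at most $r-8\sqrt r$, and for which the integer sums over the neighborhoods of $G'$ have $\delta_\TIN=O(\log^2n)$.
\end{theo}

By Lemma~\ref{lem:regular}, each node loses only a fraction $O(\Delta^{-1/4})$ of its links. Moreover, the Laplacian of $G'$ dominates that of the geometric graph with threshold $(1-o(1))r$. In~\cite{source}, a smaller $\beta$ buys faster mixing at the price of a polynomially longer round. Theorem~\ref{thm:exact} shows that some such price is unavoidable on $\Gc$ itself, while Theorem~\ref{thm:pruned} removes it by a slight change of the graph.

\begin{remk}\label{rem:scope}
For $\alpha=2$, the lower bounds hold unchanged. The upper bounds hold with an extra factor $\log n$, which comes from the sum in~\eqref{eq:interference}. The TIN results do not depend on the phases in~\eqref{eq:channel}. The lower bounds on $\delta^*$ and $\tau^*$ do, and we do not claim them under independent random phases, where cooperation is much more powerful~\cite{olt}. We also leave open whether their factor $\log^2n$ can be removed. Finally, all latencies are amortized over long vectors, so they exclude start-up delays.
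\end{remk}

\section{Achievable Schemes}\label{sec:ach}

\subsection{Exact Aggregation}
Each node sends its symbol to the $O(1)$ top cells within distance $r$ of it. A top cell then knows all the arguments of $\phi_j$ for every node $j$ that it contains, and it returns the value of $\phi_j$ to $j$. Lemma~\ref{lem:cells} applies to both exchanges with $L=r$, $\lambda_0=O(b)$ and $\lambda_{h_{\max}}=O(br^2)$. They take $O((\ell^2+r)b)=O(b\sqrt\Delta)$ slots, which proves the upper bound in Theorem~\ref{thm:exact}.

For Theorem~\ref{thm:pruned}, let $h$ be the power of two in $[\sqrt r,2\sqrt r)$. Join two nodes in $G'$ if the centers of their cells of side $h$ are within $r-2h$ of each other. These cells have diameter less than $2h$, so $G'$ is a subgraph of $\Gc$ that contains all links of length at most $r-4h$. All nodes in one such cell want the same number, which is a sum of cell sums and has at most $2b$ bits.

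An upward sweep computes the cell sums. Each cell of side $h$ sends its sum to the top cells within distance $r$, and receives its result from its own top cell. A downward sweep then delivers the results. By~\eqref{eq:sweep} and Lemma~\ref{lem:cells}, the total is $O(b\ell^2+(\ell^2+r)b/h^2)=O(b\log^2n)$ slots. This proves Theorem~\ref{thm:pruned}.

\subsection{Approximate Aggregation}
Put $\theta=\varepsilon\sqrt\Delta$. Then $\Psi(\varepsilon)=\sqrt\Delta\,\psi(\theta)$, where $\psi(\theta)=\theta^{-2}$ for $\theta\ge1$ and $\psi(\theta)=\log(e/\theta)$ for $\theta<1$. We take $\varepsilon_0\le\frac12$, so that $\theta\le r$. It suffices to attain a mean-squared error of $O(\theta r)=O(\varepsilon\Delta)$, because dividing $\varepsilon$ by a constant changes $\Psi$ only by a constant factor.

Let $h_0$ be the largest power of two not exceeding $\max(1,\theta)$. A \emph{piece} is a cell of side at least $h_0$. If $\theta<1$, each node is also a piece, and we assign it the side $1$. Let $z_P$ be the center, or the position, of a piece $P$. We use the quantization steps
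\[
q=\sqrt{\theta h_0},\qquad s=\sqrt{\theta r}.
\]
On each coordinate, the scheme proceeds as follows.
\begin{enumerate}
\item Each node rounds its value to the nearest multiple of $\varepsilon/n$. An upward sweep gives each piece $P$ the sum $S_P$ of its rounded values.
\item Each piece rounds $S_P$ to one of the two adjacent multiples of $q$, independently and without bias. It sends the result $\hat S_P$ to the top cells within distance $r$.
\item For a point $z$, let $\hat y(z)$ be the sum of $\hat S_P$ over the maximal pieces contained in $B(z)$. For every piece $P$ inside it, including itself, a top cell computes the integer $M_P$ nearest to $\hat y(z_P)/s$.
\item The top cell sends $M_P-M_{P'}$ to each of its other pieces $P$, where $P'$ is the parent of $P$.
\item A downward sweep adds up these differences. Node $j$ obtains and outputs $sM_P$, where $P$ is the smallest piece containing $j$.
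\end{enumerate}

\begin{lem}\label{lem:error}
Let $y(z)=\sum_{z_i\in B(z)}x_i$ on the coordinate considered. Then $\E(\hat y(z)-y(z))^2=O(\theta r)$ for all $z$, and every output has mean-squared error $O(\theta r)$.
\end{lem}
\begin{proof}
The disc $B(z)$ contains $O(1)$ top cells. A maximal cell of side $h<h_{\max}$ has a parent that meets $\partial B(z)$, so there are $O(r/h)$ such cells. The nodes of $B(z)$ that the maximal cells miss lie within $2h_0$ of $\partial B(z)$. By Lemma~\ref{lem:regular}(c), there are $O(rh_0)$ of them.

If $\theta\ge1$, these nodes are omitted from $\hat y(z)$, which contributes a variance of $O(rh_0)=O(\theta r)$. If $\theta<1$, they are pieces themselves and $h_0=1$. In both cases there are $O(r/h_0)$ maximal pieces. The errors made in Step~2 are uncorrelated, so they contribute $O(q^2r/h_0)=O(\theta r)$. Step~1 changes any sum by at most $\varepsilon$. This proves the first claim.

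Lemma~\ref{lem:regular}(c) also gives, for $1\le h\le h_{\max}$,
\begin{equation}\label{eq:increment}
\E(y(z)-y(z'))^2\le Crh\quad\text{if }|z-z'|\le h .
\end{equation}
The error at node $j$ is at most
\[
s+|\hat y(z_P)-y(z_P)|+|y(z_P)-y(z_j)|.
\]
The last term vanishes if $\theta<1$, and otherwise has second moment $O(rh_0)=O(\theta r)$.
\end{proof}

It remains to count the slots. An integer variable $M$ has entropy at most $\frac12\log_2(2\pi e(\E M^2+\frac1{12}))$~\cite{cover}. Every message in the scheme is an integer multiple of a known step, and is i.i.d.\ across coordinates. A fixed-length block code therefore conveys it with $O(\log(2+\E M^2))$ bits and vanishing failure probability, where $M$ is that integer.

In Steps~1 and~5, the messages have $O(\log(n/\varepsilon))$ bits. For a piece $P$ of side $h$, the inequality $q^2\ge\theta^2/2$ gives
\[
\E(\hat S_P/q)^2\le1+\frac{2|P|}{q^2}\le1+4\Big(\frac h\theta\Big)^2\frac{|P|}{h^2}.
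\]
Lemma~\ref{lem:error} and~\eqref{eq:increment} give $\E(M_P-M_{P'})^2=O(1+h/\theta)$. In Steps~2 and~4, the piece thus exchanges $O(\log(2+h/\theta)(1+|P|/h^2))$ bits with top cells. Summing over the dyadic sides,
\[
\sum_{h\ge h_0}\frac{\log(2+h/\theta)}{h^2}=O(\psi(\theta)),
\]
and the nodes contribute one more term of this order when $\theta<1$. By Lemma~\ref{lem:regular}(a), each top cell then handles $O(r^2\psi(\theta))$ bits. Lemma~\ref{lem:cells} and~\eqref{eq:sweep} bound the total number of slots by
\[
O\big((\ell^2+r)\psi(\theta)+\ell^2\log(n/\varepsilon)\big).
\]
Since $\ell^2=o(r)$ and $\log(n/\varepsilon)=O(\log n+\psi(\theta))$, this is $O(\Psi(\varepsilon)+\log^3n)$. The upper bound in Theorem~\ref{thm:approx} follows.

\section{Converse}
Let $\cL$ and $\cR$ be the sets of nodes to the left and to the right of the vertical axis. In either task, let $\hat y_\cR$ denote all the outputs produced in $\cR$. The following bound on the information that can cross the axis is proved in Appendix~\ref{app:cut}.

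\begin{lem}\label{lem:cut}
For a scheme with $T$ slots, $I(x_\cL;\hat y_\cR\mid x_\cR)$ is at most $CT\rho$ in the TIN class, and at most $CT\rho\log^2n$ in the unrestricted class.
\end{lem}

We now bound the information that must cross the axis. We will twice use the following fact. The events that disjoint regions are empty are pairwise negatively correlated, since $(1-a-a')^n\le(1-a)^n(1-a')^n$. Hence the number of empty regions has variance at most its mean.

\subsection{Exact Aggregation}
The curvature of the discs produces a large triangular pattern in $\Gc$.

\begin{lem}\label{lem:triangular}
W.h.p., there are distinct nodes $i_1,\dots,i_K\in\cL$ and $j_1,\dots,j_K\in\cR$, with $K\ge c\rho r$, such that each $j_k$ is adjacent to $i_k$ and to no $i_l$ with $l>k$.
\end{lem}
\begin{proof}
Let $\eta=r^{-1/3}$ and $\zeta=r^{1/3}$, so that $\eta\zeta=1$ and $\zeta^2=r\eta$. For integers $0\le u<r/(16\eta)$ and $0\le v<\rho/(8\zeta)$, define
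\begin{align*}
P_{uv}&=(-r/4-4u\eta,\ 4v\zeta)+[0,\eta]\times[0,\zeta],\\
Q_{uv}&=P_{uv}+(r-2\eta,\ 0).
\end{align*}
These are $K_0\ge\rho r/128$ pairs of disjoint boxes of unit area in $\cA$, with $P_{uv}$ to the left of the axis and $Q_{uv}$ to the right. Let $D$ be the distance from a point of $Q_{uv}$ to a point of $P_{u'v'}$. Then
\begin{align*}
D^2&\le(r-\eta)^2+\zeta^2\le r^2&&\text{if }u'=u,\ v'=v,\\
D^2&\ge(r-3\eta)^2+9\zeta^2>r^2&&\text{if }u'=u,\ v'\ne v,\\
D&\ge r+\eta&&\text{if }u'>u .
\end{align*}
Each box is empty with probability at most $1/e$. Since $2/e<3/4$, Chebyshev's inequality shows that w.h.p.\ at most $3K_0/4$ of the $2K_0$ boxes are empty. At least $K_0/4$ pairs then have a node in both boxes. Choose one node in each of these boxes, and order the pairs by nondecreasing $u$.
\end{proof}

Suppose that $\phi$ uses every link, and let $S=\{i_1,\dots,i_K\}$. Given the data outside $S$, the correct output of $j_1$ determines $x_{i_1}$. That of $j_2$ then determines $x_{i_2}$, and so on. By the chain rule and Fano's inequality, as $d\to\infty$,
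\[
I(x_\cL;\hat y_\cR\mid x_\cR)\ge I(x_S;\hat y_\cR\mid x_{S^c})\ge(1-o(1))Kbd .
\]
Since $K\ge c\rho\sqrt\Delta$, Lemma~\ref{lem:cut} gives both lower bounds in Theorem~\ref{thm:exact}.

\subsection{Approximate Aggregation}
A triangular matrix may be badly conditioned, so Lemma~\ref{lem:triangular} does not suffice here. Let $A$ be the adjacency matrix between $\cR$ (rows) and $\cL$ (columns). We need to control its singular values at every scale $h$.

\begin{lem}\label{lem:spectral}
Let $h=h(n)\in[100,r/100]$. W.h.p., there is a matrix $V$ with at most $C\rho r/h^2$ rows, each of $\ell_1$-norm at most $C$, such that $VA$ has at least $c\rho r/h^2$ singular values of size at least $c\sqrt{rh}$. The constants do not depend on $h$.
\end{lem}
\begin{proof}
Let $J=\lfloor\rho/(8r)\rfloor$, which tends to infinity. For $0\le k<J$, put $o_k=(0,4kr)$ and
\begin{align*}
\Omega_k&=o_k+[-2r,0)\times[-2r,2r),\\
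\Sigma_k&=o_k+(0,r/10]^2 .
\end{align*}
These regions are disjoint and lie in $\cA$. Pack $K_1=\lfloor r/(10h)\rfloor^2$ grid squares of side $h$ into each $\Sigma_k$. Call such a square \emph{full} if each of its four corner squares of side $h/10$ contains a node. A corner square is empty with probability at most $e^{-100}$. By Chebyshev's inequality, w.h.p.\ at least $JK_1/2$ squares are full.

In each full square $p$, choose one node from each corner. Denote their positions by $z_{p0},\dots,z_{p3}$, with $z_{p0}$ at the bottom left. The other three span a triangle of area at least $h^2/4$, so the barycentric coordinates of $z_{p0}$ in this triangle are bounded. We obtain coefficients $|v_{pa}|\le C$ with
\begin{equation}\label{eq:moments}
v_{p0}=1,\qquad\sum_av_{pa}=0,\qquad\sum_av_{pa}z_{pa}=0 .
\end{equation}
Row $p$ of $V$ has these coefficients at the four chosen nodes, and zeros elsewhere. Then $(VA)_{pi}=f_p(z_i)$, where
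\[
f_p=\sum_av_{pa}\mathbf 1_{B(z_{pa})}.
\]
The function $f_p$ is bounded, and vanishes at distance more than $2h$ from $\partial B(z_{p0})$. Its support has area $O(rh)$, and each point lies in the support of $O(r/h)$ of these functions. Therefore
\begin{equation}\label{eq:overlap}
\sum_q\int f_p^2f_q^2\le Cr^2 .
\end{equation}

Take a smooth function $\chi_k:\mathbb R^2\to[0,1]$ that is supported in $\Omega_k$, has $|\nabla\chi_k|\le C/r$, and equals one on $o_k+[-\frac{3r}2,-\frac r4]\times[-\frac{3r}2,\frac{3r}2]$. For full squares $p,q$ in $\Sigma_k$, let $F_{pq}=\int\chi_kf_pf_q$. We show in Appendix~\ref{app:gram} that
\begin{equation}\label{eq:gram}
F_{pp}\ge crh,\qquad\sum_qF_{pq}^2\le C(rh)^2 .
\end{equation}

Now condition on the nodes in $\cR$ and on the number of nodes in each $\Omega_k$. W.h.p., every $\Omega_k$ has a node density $\mu_k\in[\frac12,2]$. Under this conditioning, the nodes in these regions are independent, and each is uniform in its region. Define a positive semidefinite matrix $G_k$, indexed by the $N_k$ full squares of $\Sigma_k$, by
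\[
(G_k)_{pq}=\sum_{i\in\cL}\chi_k(z_i)f_p(z_i)f_q(z_i).
\]
This entry has mean $\mu_kF_{pq}$ and variance at most $\mu_k\int f_p^2f_q^2$. By~\eqref{eq:overlap} and~\eqref{eq:gram}, there is a constant $c_0>0$ such that
\[
\E\tr G_k\ge c_0N_krh,\qquad\E\tr G_k^2\le CN_k(rh)^2 .
\]
Let $\nu_k$ count the eigenvalues of $G_k$ that are at least $c_0rh/2$. Then
\[
\tr G_k\le c_0N_krh/2+(\nu_k\tr G_k^2)^{1/2}.
\]
Taking expectations and using the Cauchy--Schwarz inequality gives $\E\nu_k\ge cN_k$. The $\nu_k$ are independent and at most $K_1$, so their sum has mean at least $cJK_1$ and variance at most $JK_1^2$. As $J\to\infty$, w.h.p.\ $\sum_k\nu_k\ge c\rho r/h^2$.

Finally, $f_p$ vanishes on $\Omega_k$ unless $p$ lies in $\Sigma_k$, and $\chi_k\le1$. Hence $(VA)(VA)^{\mathsf T}$ dominates the block-diagonal matrix with blocks $G_k$, which proves the lemma.
\end{proof}

We can now prove the lower bounds in Theorem~\ref{thm:approx}. On each coordinate, $Vy_\cR$ equals $VAx_\cL$ plus a function of $x_\cR$. Thus $\hat y_\cR$ and $x_\cR$ give an estimate of $VAx_\cL$. By~\eqref{eq:mse} and the bound on the rows of $V$, each of its entries has mean-squared error $O(\varepsilon\Delta)$, averaged over the coordinates.

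Project onto the $K=\lceil c\rho r/h^2\rceil$ leading left singular vectors of $VA$. This yields $Kd$ independent Gaussian variables, which are independent of $x_\cR$ and have variance at least $crh$. Since $V$ has $O(K)$ rows, they are estimated with average mean-squared error $O(\varepsilon\Delta)=O(\theta r)$. Data processing and the maximum-entropy property of the Gaussian distribution give
\[
I(x_\cL;\hat y_\cR\mid x_\cR)\ge\frac{Kd}2\log_2\frac{c_1h}{\theta},
\]
where $c_1>0$ does not depend on $h$. Choose
\[
h=\max(100,e/c_1)\cdot\max(1,\theta),
\]
which is at most $r/100$ if $\varepsilon_0$ is small enough. The lower bound is then at least $cd\rho r\psi(\theta)$, which has order $d\rho\Psi(\varepsilon)$. Lemma~\ref{lem:cut} completes the proof of Theorem~\ref{thm:approx}.

\appendices
\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
We may condition on all the randomness of the scheme, since it is independent of the data.

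\emph{TIN schemes.} Given $x_\cR$, the outputs in $\cR$ are determined by the messages sent from $\cL$ to $\cR$. It suffices to show that their total rate is $O(\rho)$ for every transmitter set $\mathcal S$. For $i\in\cL$ and $j\in\cR$, we have $D_{ij}\ge\xi_i$ and $D_{kj}\le D_{ij}+D_{ik}$. Hence
\begin{equation}\label{eq:sinr}
\SINR_{ij}\le\Big(\sum_{k\in\mathcal S\setminus\{i\}}(1+D_{ik}/\xi_i)^{-\alpha}\Big)^{-1}.
\end{equation}
In addition, every rate is $O(\log n)$ by Lemma~\ref{lem:regular}(d).

For a power of two $w\in[1,\rho]$, cover the left strip $w\le\xi<2w$ of $\cA$ by $O(\rho/w)$ squares of side $w$. If a square has $\nu\ge2$ transmitters, then~\eqref{eq:sinr} is at most $3^\alpha/(\nu-1)$ for each of them, so their total rate is $O(1)$. Sort the remaining $O(\rho/w)$ transmitters of the strip by height, and let $g_i$ be the vertical gap from $i$ to the next one. By~\eqref{eq:sinr}, each of them except the last has rate at most
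\[
\log_2\big(1+(2+g_i/w)^\alpha\big)\le C(1+g_i/w).
\]
The gaps sum to at most $2\rho$, so the strip contributes $O(\rho/w+\log n)$. The sum over $w$ is $O(\rho)$.

In the strip $\xi<1$, sort all the transmitters by height. Each except the last has $\SINR_{ij}\le((2+g_i)/\xi_i)^\alpha$, and hence rate $O(1+g_i+\log(1/\xi_i))$. By Lemma~\ref{lem:regular}(e), the total is again $O(\rho)$.

\emph{Unrestricted schemes.} Let $H$ be the channel matrix from $\cL$ to $\cR$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The inputs in $\cR$ are functions of $x_\cR$ and of past observations in $\cR$. The time-averaged covariance of the inputs in $\cL$ has trace at most $n$, so it is dominated by $nI$. The standard cut-set argument~\cite{cover} therefore gives
\begin{equation}\label{eq:logdet}
I(x_\cL;\hat y_\cR\mid x_\cR)\le T\sum_k\log_2(1+n\sigma_k^2).
\end{equation}

We approximate $H$ by a matrix of small rank. Keep the $O(\rho\ell)$ columns with $\xi_i<\ell$. For $w=\ell,2\ell,4\ell,\dots$ up to $\rho$, divide the left strip $w\le\xi<2w$ into squares of side $w/10$. In total, $O(\rho/\ell)$ of these squares meet $\cA$.

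Fix one such square, with center $o$, and a receiver $j\in\cR$. Then $D=|o-z_j|\ge w$. For a complex vector $u=(u_1,u_2)$ with $|u_1|,|u_2|\le w/10$, put
\[
g(u)=(o-z_j+u)^{\mathsf T}(o-z_j+u).
\]
We have $|g(u)-D^2|\le\sqrt2Dw/5+w^2/50\le D^2/2$. Since $1\le D\le3\rho$, the function $g^{-\alpha/4}\exp(\mathrm i\kappa\sqrt g/\rho)$ is holomorphic and bounded by a constant on this polydisc. For a node $i$ in the square, its value at $u=z_i-o$ is $H_{ji}/\sqrt\Gamma$, and there $|u_1|,|u_2|\le w/20$.

By Cauchy's estimates, the Taylor polynomial of degree $p$ approximates these values within $C\sum_{k>p}(k+1)2^{-k}$. For some $p=O(\log n)$, this is at most $n^{-2}\Gamma^{-1/2}$. The approximate columns of one square span a space of dimension at most $(p+1)^2$.

Thus $H$ is within $1/n$, in Frobenius norm, of a matrix of rank $K=O(\rho\ell+p^2\rho/\ell)=O(\rho\log n)$. It follows that $\sum_{k>K}\sigma_k^2\le n^{-2}$. Lemma~\ref{lem:regular}(d) gives $\sigma_1\le n^C$. The sum in~\eqref{eq:logdet} is therefore $O(K\log n)=O(\rho\log^2n)$.

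\section{Proof of the Estimates in~\eqref{eq:gram}}\label{app:gram}
\emph{Diagonal entries.} Let $u$ be a unit vector within distance $1/10$ of $-(1,1)/\sqrt2$. For $a=1,2,3$,
\[
\langle z_{p0}-z_{pa},u\rangle\ge\frac{0.7h}{\sqrt2}-\frac{\sqrt2h}{10}>\frac h4 .
\]
For $0\le t\le h/4$, the point $z=z_{p0}+(r-t)u$ lies in $B(z_{p0})$. It lies in none of the other three discs, because $|z-z_{pa}|\ge\langle z-z_{pa},u\rangle>r$. Hence $f_p(z)=1$, and also $\chi_k(z)=1$. These points fill an area of at least $crh$, so $F_{pp}\ge crh$.

\emph{Off-diagonal entries.} The size of the supports gives $|F_{pq}|\le Crh$ for all $p,q$. Suppose now that the centers of $p$ and $q$ are at distance $D\ge10h$. Define
\[
\Phi(z,z')=\int_{B(z)\cap B(z')}\chi_k ,
\]
so that $F_{pq}=\sum_{a,a'}v_{pa}v_{qa'}\Phi(z_{pa},z_{qa'})$. For $z\in p$ and $z'\in q$, we have $D/2\le|z-z'|\le r$. Moving $z'$ displaces the arc of $\partial B(z')$ that lies inside $B(z)$. With $e_\vartheta=(\cos\vartheta,\sin\vartheta)$, this gives
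\begin{gather*}
\nabla_{z'}\Phi(z,z')=r\int_{\vartheta_-}^{\vartheta_+}\chi_k(z'+re_\vartheta)\,e_\vartheta\,d\vartheta,\\
\vartheta_\pm=\arg(z-z')\pm\arccos\frac{|z-z'|}{2r}.
\end{gather*}
The variable $z$ enters only through $\vartheta_\pm$, whose first and second derivatives in $z$ are $O(1/D)$ and $O(1/D^2)$, respectively. The integrand and its derivative in $\vartheta$ are bounded. Hence the second derivatives of $\nabla_{z'}\Phi$ in $z$ are $O(r/D^2)$.

Let $\Lambda(z')=\sum_av_{pa}\Phi(z_{pa},z')$. When $\nabla_{z'}\Phi$ is expanded in $z$ around $z_{p0}$, the constant and linear terms cancel in this sum by~\eqref{eq:moments}. Therefore $|\nabla\Lambda|\le Crh^2/D^2$ on $q$. Since $\sum_{a'}v_{qa'}=0$,
\[
|F_{pq}|=\Big|\sum_{a'}v_{qa'}\big(\Lambda(z_{qa'})-\Lambda(z_{q0})\big)\Big|\le Crh\Big(\frac hD\Big)^2 .
\]
For each integer $l\ge1$, there are $O(l)$ squares $q$ with $lh\le D<(l+1)h$. We conclude that
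\[
\sum_qF_{pq}^2\le C(rh)^2\Big(1+\sum_{l\ge10}l^{-3}\Big)\le C(rh)^2 .
\]

\end{document}
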